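# Shrinkage of high-dimensional mean vector under conditional heteroskedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the sample mean can be improved upon uniformly, under squared error loss, when the noise is a martingale difference with unknown volatility dynamics. In general it cannot. For every dimension and sample size, the sample mean is admissible over an arbitrarily small martingale neighborhood of the i.i.d. Gaussian model with unknown variance. Either of two further assumptions restores Stein's phenomenon. Suppose that there are at least three observations, that variances are finite, and that the conditional covariance matrices have effective dimension above an absolute constant, which we do not evaluate. If the noise is strictly stationary, one estimator beats the sample mean for every mean vector, whatever the skewness, leverage, or memory of the volatility. If the noise is conditionally symmetric instead, a second estimator does so, with a smaller guaranteed gain. Under stationarity, a variant of the first estimator keeps this exact domination and matches oracle linear shrinkage as the effective dimension and the sample size grow. The usual plug-in and James-Stein estimators fail to dominate even when both assumptions hold.

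**Keywords:** admissibility, conditional heteroskedasticity, leverage effect, martingale difference, mean-vector estimation, shrinkage estimation.

**JEL classification:** C13, C14, C32, C55.

## 1 Introduction

The case for shrinking a sample mean goes back to Stein (1956) and James & Stein (1961). For i.i.d. spherical Gaussian data in dimension $N\ge3$, shrinkage lowers the mean squared error (MSE) for every value of the mean, even if the variance is unknown. A leading application is the estimation of expected stock returns (Jorion 1986). Returns, however, are not i.i.d. Their volatility clusters (Bollerslev 1986) and tends to rise after negative shocks, which is known as the leverage effect (Nelson 1991). The standard description of such data is a constant mean plus martingale-difference noise.

Our objective is to find out whether Stein's guarantee survives in this model. The question is prompted by Asimit, Chen & Lassance (2026), who propose distribution-free shrinkage estimators for i.i.d. panels and leave serial dependence and heteroskedasticity open. They show that their oracle estimators beat the sample mean, and that the per-coordinate MSEs of their bona-fide and oracle estimators differ by a vanishing amount. The per-coordinate MSE of the sample mean also vanishes under their assumptions, so these limits do not rank a bona-fide estimator against the sample mean.

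Earlier work falls into two groups. The first proves exact improvement under structural assumptions. It covers Gaussian data with general covariance (Bock 1975), fixed location families (Brown 1966), elliptical laws (Cellier et al. 1989, Fourdrinier et al. 2003), and noise admitting suitable Stein kernels (Fathi et al. 2022). The second weakens the distributional assumptions for i.i.d. data and obtains asymptotic optimality or oracle bounds with a remainder (Wang et al. 2014, Bodnar et al. 2019, Utpala & Sriperumbudur 2022). For time series, Taniguchi & Hirukawa (2005) study the James-Stein estimator for Gaussian processes. We know of no exact domination or admissibility result for the sample mean when volatility responds to past shocks in an unknown way. We give three.

First, *the guarantee does not survive in general*. Consider all martingale differences whose conditional densities are close to that of $\mathcal N(0,\sigma^2I)$ for some unknown $\sigma>0$. However small this neighborhood, and however large $N$ and the sample size $T$, an estimator that is never worse than the sample mean must equal it almost everywhere (Theorem 1).

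Second, *stationarity restores the guarantee, and so does conditional symmetry* (Theorem 2). We need $T\ge3$, finite variances, and an effective dimension above an absolute constant. No mixing condition, ergodicity, or volatility model is required. Under stationarity, the gain is at least a fixed fraction of that of oracle linear shrinkage.

Third, *exact domination is compatible with oracle efficiency* (Theorem 3). Given a lower bound $r$ on the effective dimension, with $r$ large enough, we construct an estimator that dominates the sample mean under stationarity. Its MSE exceeds that of the oracle by at most a fraction $O(r^{-1/10}+T^{-1})$ of the MSE of the sample mean.

The obstacle behind all three results is a third moment. Far from the target, shrinkage gains an amount of order $|\mu|^{-2}$, where $\mu$ is the mean. Any covariance between the sample mean and the estimated variance contributes at the larger order $|\mu|^{-1}$. Ullah et al. (1983) describe the effect of skewness on Stein-type rules for independent errors. Leverage creates such a covariance even from symmetric shocks. Our main device is a pair of matrix-valued variance statistics for which this term cancels exactly, one under stationarity and one under symmetry.

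Several tools are borrowed. Theorem 1 is a limiting Bayes argument in the tradition of Blyth (1951). Theorem 2 reduces a martingale inequality to a pointwise one, in the spirit of Burkholder (1984). It also uses a cubic downweighting of outlying observations, like those in Lee & Valiant (2022) and Catão et al. (2025). Theorem 3 estimates a shrinkage intensity from inner products of distinct observations, as Wang et al. (2014) do.

Section 2 sets up the problem and defines the estimators. Section 3 gives the admissibility result, and Section 4 the domination results. Section 5 discusses examples and benchmarks, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Presentation of the problem

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\|\cdot\|$ for the operator norm. The density of $\mathcal N(0,\sigma^2I_N)$ is $\varphi_\sigma$. For an estimator $\hat\mu$ of $\mu\in\mathbb R^N$, we set $\mathrm{MSE}(\hat\mu):=\mathbb E|\hat\mu-\mu|^2$, without dividing by $N$. We use the convention $0/0=0$.

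### 2.2 Assumptions

**Assumption 1** *There is a filtration $(\mathcal F_t)_{t=0}^T$ to which the observations $X_t=\mu+\xi_t\in\mathbb R^N$, $t=1,\dots,T$, are adapted, with $\mathbb E|\xi_t|^2<\infty$ and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$.*

Let $\Sigma_t:=\mathbb E[\xi_t\xi_t'\mid\mathcal F_{t-1}]$. The next assumption says that the noise has effective dimension at least $r$.

**Assumption 2** *For each $t$, there is an $\mathcal F_{t-1}$-measurable variable $\Lambda_t\ge0$ such that*
$$\|\Sigma_t\|\le\frac{\operatorname{tr}\Sigma_t+\Lambda_t}{r}\quad\text{a.s.},\qquad (\mathbb E\Lambda_t^2)^{1/2}\le\mathbb E|\xi_t|^2 .$$

With $\Lambda_t=0$, this is a conditional version of the trace condition in Bock (1975). The term $\Lambda_t$ allows the volatility to be concentrated occasionally in a few directions. We never need both of the following assumptions at once.

**Assumption 3 (stationarity)** *$(\xi_1,\dots,\xi_{T-1})$ and $(\xi_2,\dots,\xi_T)$ have the same law.*

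**Assumption 4 (conditional symmetry)** *For each $t$, the vectors $\xi_t$ and $-\xi_t$ have the same conditional law given $\mathcal F_{t-1}$.*

### 2.3 Shrinkage estimators of the sample mean vector

Under Assumption 1, the sample mean $\bar X$ satisfies
$$v:=\mathrm{MSE}(\bar X)=\frac1{T^2}\sum_{t=1}^T\mathbb E|\xi_t|^2 .$$
As in Theorem 1 of Asimit et al. (2026), the oracle multiple of $\bar X$ attains
$$\min_{c\in\mathbb R}\mathrm{MSE}(c\bar X)=\frac{v|\mu|^2}{v+|\mu|^2}=v-\frac{v^2}{v+|\mu|^2}.\tag{1}$$

Our estimators use three blocks of data. Given a block length $n$ with $3n\le T$, let $Y_j$ be the average of $X_{(j-1)n+1},\dots,X_{jn}$, for $j=1,2,3$. Put
$$\bar Y:=\tfrac13(Y_1+Y_2+Y_3),\qquad d_j:=Y_j-\bar Y,\qquad D:=|Y_1|^2+|Y_2|^2+|Y_3|^2 .$$
We define three corrections:
$$g:=\frac1D\sum_{j=1}^3|d_j|^2d_j,\qquad h^{sta}:=\frac{\langle d_2,\bar Y\rangle d_1-\langle d_1,d_2\rangle\bar Y}{D},$$
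$$h^{sym}:=\frac1{6D}\sum_{j=1}^3\Big(|d_j|^2\bar Y+2\langle d_j,\bar Y\rangle d_j\Big).$$
Subtracting $g$ downweights outlying blocks. The other two corrections have the James-Stein form, with the scalar variance estimate replaced by a matrix. Note that $h^{sta}$ depends on the time order of the blocks.

For a small $a>0$, let
$$\delta^{sta}:=\bar Y-a^2g-a^3h^{sta}\quad(n=\lfloor T/3\rfloor),\qquad \delta^{sym}:=\bar Y-a^2g-a^3h^{sym}\quad(n=1).$$
The third estimator uses $n=\lfloor T/3\rfloor$ and a parameter $\varepsilon\in(0,1/2]$. Let $U:=\max_{i<j}\langle Y_i,Y_j\rangle$, and let $\hat c$ be the smallest minimizer of $c^2|\bar Y|^2-2cU$ over $c\in[0,1-\varepsilon]\cup\{1\}$. Set
$$\delta^{ora}:=(1-\varepsilon)\,\hat c\,\bar Y+\varepsilon\,\delta^{sta}.$$

Each $\delta$ is then combined with the remaining observations:
$$\hat\mu:=\theta\,\delta+\frac1T\sum_{t>3n}X_t,\qquad\theta:=\frac{3n}{T}.\tag{2}$$
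This defines $\hat\mu^{sta}$, $\hat\mu^{sym}$, and $\hat\mu^{ora}$. None of them involves a precision matrix or a fitted volatility.

## 3 Admissibility under general volatility feedback

For $\eta\in(0,1/4]$, let $\mathcal P(\eta)$ be the set of laws of $X_t=\mu+\xi_t$, $t=1,\dots,T$, with $\mu\in\mathbb R^N$ arbitrary, that have the following property. For some $\sigma>0$ and every $t$, the conditional law of $\xi_t$ given $\xi_1,\dots,\xi_{t-1}$ has mean zero and a density $f_t$ satisfying
$$\left|\log\frac{f_t(y)}{\varphi_\sigma(y)}\right|\le\eta\left(1+\frac{|y|^2}{\sigma^2}\right)\quad\text{for all }y\in\mathbb R^N.\tag{3}$$
The formal case $\eta=0$ is the unknown-variance model of James & Stein (1961).

**Theorem 1** *Let $N\ge1$, $T\ge1$, and $\eta\in(0,1/4]$. If an estimator $\hat\mu$ satisfies $\mathrm{MSE}(\hat\mu)\le\mathrm{MSE}(\bar X)$ under every law in $\mathcal P(\eta)$, then $\hat\mu=\bar X$ Lebesgue-almost everywhere. In particular, $\bar X$ is admissible over $\mathcal P(\eta)$.*

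As $\eta\to0$, condition (3) forces $\Sigma_t/\sigma^2\to I_N$ uniformly. Hence, for any $r<N$, the class $\mathcal P(\eta)$ satisfies Assumption 2 once $\eta$ is small. No effective dimension is therefore large enough, by itself, to make Stein's phenomenon hold for martingale noise.

The laws used in the proof are simple. The first shock is slightly skewed and influences the choice between two nearby volatility levels. All later shocks are Gaussian at the chosen level. The proof does use the fact that $\sigma$ has no known positive lower bound.

## 4 Domination under stationarity or conditional symmetry

Theorem 2 shows that each of Assumptions 3 and 4 removes the obstruction.

**Theorem 2** *There is an absolute constant $a_0>0$ with the following property. For each $a\in(0,a_0]$, there is $r_0(a)<\infty$ such that the following holds for all $N$, all $T\ge3$, and all $\mu$, whenever Assumptions 1 and 2 hold with $r\ge r_0(a)$.*

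*i) Under Assumption 3,*
$$\mathrm{MSE}(\hat\mu^{sta})\le v-\frac{a^3}{300}\,\frac{v^2}{v+|\mu|^2}.$$

*ii) Under Assumption 4, with $\tau_1:=\mathbb E|\xi_1|^2$,*
$$\mathrm{MSE}(\hat\mu^{sym})\le v-\frac{3a^3}{100\,T^2}\,\frac{\tau_1^2}{\tau_1+|\mu|^2}.$$

In both cases, the improvement is strict unless $\xi_1=0$ almost surely. By (1), the gain in part i) is a fixed fraction of the oracle gain, uniformly in $T$ and $\mu$. The bound in part ii) is weaker because it uses only three observations: block averages inherit stationarity, but not conditional symmetry.

Theorem 3 recovers nearly all of the oracle gain.

**Theorem 3** *Take $a=a_0$. There are absolute constants $C_1$ and $C_2$ such that the following holds for all $N$, $T\ge3$, $\mu$, and $\varepsilon\in(0,1/2]$, whenever Assumptions 1 and 2 hold with $r\ge C_1\varepsilon^{-10}$.*

*i) With $v_0:=T^{-2}\sum_{t>3\lfloor T/3\rfloor}\mathbb E|\xi_t|^2$,*
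$$\mathrm{MSE}(\hat\mu^{ora})\le\frac{v|\mu|^2}{v+|\mu|^2}+C_2\,\varepsilon v+v_0 .$$

*ii) If Assumption 3 also holds, then $v_0\le2v/T$ and*
$$\mathrm{MSE}(\hat\mu^{ora})\le v-\frac{\varepsilon a_0^3}{600}\,\frac{v^2}{v+|\mu|^2}.$$

For large $r$, the choice $\varepsilon=(C_1/r)^{1/10}$ gives the rate announced in Section 1. Part i) does not need stationarity. Thus, without Assumptions 3 and 4, one can still approach the oracle, and what is lost is the exact guarantee.

The grand mean can replace zero as the target. Apply the estimators to the cross-sectionally demeaned data, provided that these satisfy Assumption 2, and add back the grand sample mean. The squared errors of the two orthogonal components add up, so domination carries over. The benchmark in Theorem 3 then becomes the O-LSh oracle of Asimit et al. (2026).

## 5 Examples and benchmark estimators

### 5.1 Models covered

*Common volatility.* Suppose that $\Sigma_t=\sigma_t^2\Sigma$ for a predictable $\sigma_t$ with $\mathbb E\sigma_t^2<\infty$. Then Assumption 2 holds with $r=\operatorname{tr}\Sigma/\|\Sigma\|$. This covers GARCH and stochastic volatility dynamics for $\sigma_t$, as well as i.i.d. data.

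*Asset-specific volatility.* Suppose that the conditional correlation matrices have operator norm at most $K$, that each coordinate of $\xi_t$ has fourth moment at most $K$, and that $\mathbb E|\xi_t|^2\ge N/K$. Then
$$\mathbb E\|\Sigma_t\|^2\le K^2\,\mathbb E\max_k\Sigma_{t,kk}^2\le K^3N .$$
Assumption 2 thus holds with $r=K^{-5/2}\sqrt N$ and $\Lambda_t=r\|\Sigma_t\|$. For $N$ large enough, $\hat\mu^{sta}$ dominates the sample mean in all stationary models of this kind at once.

A factor that carries a large share of the total variance violates Assumption 2 for large $r$ and must first be projected out.

### 5.2 Benchmark estimators

Let $\hat v$ be the trace of the unbiased sample covariance matrix, divided by $T$. The St-MSh estimator of Asimit et al. (2026) and the positive-part James-Stein estimator are
$$\frac{|\bar X|^2}{|\bar X|^2+\hat v}\,\bar X\qquad\text{and}\qquad\left(1-\frac{N-2}{N}\,\frac{\hat v}{|\bar X|^2}\right)_+\bar X .$$

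**Proposition 1** *Let $N\ge3$ and $T\ge2$. There is a bounded noise process satisfying Assumptions 1–4 with $r=N$, and a mean $\mu$, for which both estimators have a strictly larger MSE than $\bar X$.*

The process in the proof has a leverage effect. A large dimension therefore does not make the usual estimators safe.

## 6 Conclusion & Discussion

With martingale noise of unknown scale, high dimension alone does not yield a uniform improvement on the sample mean. A large effective dimension combined with stationarity or with conditional symmetry does. Under stationarity, this guarantee is compatible with asymptotic oracle efficiency.

Our positive results settle existence but are not yet practical prescriptions. The constants $a_0$ and $r_0$ come from a compactness argument on configurations of four vectors. We have not evaluated them, and we report no simulations. Finding the smallest sufficient effective dimension remains open, as does improving the exponent $1/10$. We also do not cover predictability in the conditional mean or the invariant loss.

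# Supplementary Material

Section A contains four lemmas. Section B proves the theorems and Proposition 1.

## A Useful Lemmas

### A.1 Lemma statements

Write $\mu=\lambda u$, with $\lambda=|\mu|$ and $u$ a deterministic unit vector. Define
$$\zeta_j:=Y_j-\mu,\qquad q_j:=|\zeta_j|^2,\qquad S:=\zeta_1+\zeta_2+\zeta_3,\qquad\rho:=\max_j|\zeta_j|,$$
$$k:=\frac{\rho^4}{\lambda^2+\rho^2},\qquad\Delta:=\sum_{i<j}\Big(\langle\zeta_i,\zeta_j\rangle^2+q_i\langle u,\zeta_j\rangle^2\Big),\qquad\tilde\Delta:=\frac{\Delta}{\lambda^2+\rho^2}.$$
Set $\tau:=\mathbb E\rho^2$, $\kappa:=\mathbb Ek$, and $w:=\mathrm{MSE}(\bar Y)=\frac19\sum_j\mathbb Eq_j$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line. The letter $h$ stands for either $h^{sta}$ or $h^{sym}$.

Lemma 1 collects the consequences of Assumption 2.

**Lemma 1** *Let Assumptions 1 and 2 hold.*

*i) $\tau^2/(\lambda^2+\tau)\le\kappa\le\tau\le9w$.*

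*ii) $\mathbb E\tilde\Delta\le18\kappa/r$.*

*iii) $\mathbb E|\langle u,\zeta_j\rangle|\le(2\tau/r)^{1/2}$, and $\mathbb E|\langle\zeta_i,\zeta_j\rangle|\le(2/r)^{1/2}\tau$ for $i<j$.*

Lemma 2 is the third-moment cancellation. Let
$$[x,y;x',y']:=\langle x,x'\rangle\langle y,y'\rangle-\langle x,y'\rangle\langle y,x'\rangle,$$
$$\Theta_z(x,y,y'):=\langle z,x\rangle\langle y,y'\rangle+\langle z,y\rangle\langle x,y'\rangle+\langle z,y'\rangle\langle x,y\rangle .$$
For each choice of $h$, we define four linear forms $L_i(z)$ and four numbers $e_i$.

| $i$ | $L_i(z)$ for $h^{sta}$ | $e_i$ for $h^{sta}$ | $L_i(z)$ for $h^{sym}$ | $e_i$ for $h^{sym}$ |
|---|---|---|---|---|
| 1 | $[z,\zeta_2;\zeta_1,\zeta_2]$ | $(q_1+q_2)/2$ | $\langle z,\zeta_1\rangle q_1$ | $q_1$ |
| 2 | $-[z,\zeta_3;\zeta_2,\zeta_3]$ | $(q_2+q_3)/2$ | $\langle z,\zeta_2\rangle q_2$ | $q_2$ |
| 3 | $2[z,\zeta_1;\zeta_2,\zeta_1]$ | $q_1$ | $\langle z,\zeta_3\rangle q_3$ | $q_3$ |
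| 4 | $[z,2\zeta_1-\zeta_2;\zeta_2,\zeta_3]-[z,\zeta_3;\zeta_2,\zeta_1]$ | $q_1+q_2$ | $-\Theta_z(\zeta_1,\zeta_2,\zeta_3)$ | $q_1+q_2$ |

Put
$$L:=\frac13\sum_{i=1}^4L_i,\qquad M:=\frac19\sum_{i=1}^4\frac{L_i(\mu)}{\lambda^2+e_i}.$$

**Lemma 2** *i) For both choices of $h$, we have $\langle S,h\rangle=L(\bar Y)/D$.*

*ii) Under Assumption 1, $M$ is integrable. It has mean zero if $h=h^{sta}$ and Assumption 3 holds, and also if $h=h^{sym}$, $n=1$, and Assumption 4 holds.*

Lemma 3 is deterministic and dimension-free.

**Lemma 3** *There is an absolute constant $a_1\in(0,1]$ such that the following holds for both choices of $h$ and all $\mu,\zeta_1,\zeta_2,\zeta_3$.*

*i) $|g|^2+|h|^2\le Ck$.*

*ii) For each $a\in(0,a_1]$, there is a constant $C(a)$, depending only on $a$, such that*
$$\langle S,g+ah\rangle\ge aM+\frac a{50}\,k-C(a)\tilde\Delta .$$

Lemma 4 concerns the intensity $\hat c$.

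**Lemma 4** *Let Assumptions 1 and 2 hold.*

*i) $\mathrm{MSE}(\hat c\bar Y)\le w+C\varepsilon^{-3/2}r^{-1/4}\kappa$.*

*ii) If $r\ge\varepsilon^{-10}$, then $\mathrm{MSE}(\hat c\bar Y)\le\lambda^2w/(\lambda^2+w)+C\varepsilon w$.*

### A.2 Proof of Lemma 1

**Part i).** The first inequality is Jensen's inequality for the convex function $x\mapsto x^2/(\lambda^2+x)$. The others follow from $k\le\rho^2\le\sum_jq_j$.

**Part ii).** Let $\mathcal H_j:=\mathcal F_{(j-1)n}$ and $\Lambda_j':=n^{-2}\sum_t\mathbb E[\Lambda_t\mid\mathcal H_j]$, where $t$ runs over block $j$. Martingale increments are conditionally orthogonal. Thus, for every $\mathcal H_j$-measurable vector $y$, Assumption 2 gives
$$\mathbb E[\langle y,\zeta_j\rangle^2\mid\mathcal H_j]\le\frac{|y|^2}{r}\big(\mathbb E[q_j\mid\mathcal H_j]+\Lambda_j'\big),\qquad\big(\mathbb E(\Lambda_j')^2\big)^{1/2}\le\mathbb Eq_j\le\tau.\tag{A1}$$
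In the $(i,j)$ term of $\tilde\Delta$, bound the denominator below by $\lambda^2+q_i$. Then apply (A1) with $y=\zeta_i$ and with $y=u$. Writing $\omega:=\rho^2/(\lambda^2+\rho^2)$, we obtain
$$\mathbb E\tilde\Delta\le\frac2r\sum_{i<j}\mathbb E\left[\frac{q_i\,(q_j+\Lambda_j')}{\lambda^2+q_i}\right]\le\frac6r\Big(\kappa+\tau(\mathbb E\omega^2)^{1/2}\Big).$$
If $\lambda^2\le\tau$, then $\omega\le1$ and $\tau\le2\kappa$ by part i). If $\lambda^2>\tau$, then $\mathbb E\omega^2\le\kappa/\lambda^2$ and $\tau^2\le2\kappa\lambda^2$. In both cases, $\tau(\mathbb E\omega^2)^{1/2}\le2\kappa$.

**Part iii).** Apply the Cauchy-Schwarz inequality conditionally on $\mathcal H_j$, then (A1), and then the Cauchy-Schwarz inequality again. ∎

### A.3 Proof of Lemma 2

**Part i).** We have $d_j=\zeta_j-S/3$. The bracket is multilinear and antisymmetric in its last two arguments, so
$$D\langle S,h^{sta}\rangle=-[\bar Y,d_1;S,d_2]=\tfrac13[\bar Y,\,2\zeta_1-\zeta_2-\zeta_3;\,\zeta_2,\,\zeta_1+\zeta_3].$$
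Expanding the right-hand side gives $\frac13\sum_iL_i(\bar Y)$.

Next, $6D\langle S,h^{sym}\rangle=\sum_j\Theta_{\bar Y}(S,d_j,d_j)$. The form $\Theta_z$ is symmetric and trilinear, so
$$\sum_j\Theta_z(S,d_j,d_j)=\sum_j\Theta_z(S,\zeta_j,\zeta_j)-\tfrac13\Theta_z(S,S,S)=\tfrac23\sum_j\Theta_z(\zeta_j,\zeta_j,\zeta_j)-2\Theta_z(\zeta_1,\zeta_2,\zeta_3).$$
Since $\Theta_z(\zeta_j,\zeta_j,\zeta_j)=3\langle z,\zeta_j\rangle q_j$, this equals $6L(z)$.

**Part ii).** Every entry of the table satisfies $|L_i(\mu)|\le C\lambda\rho e_i$. Therefore,
$$\frac{|L_i(\mu)|}{\lambda^2+e_i}\le C\rho\sqrt{e_i}\le C\rho^2,\tag{A2}$$
which proves integrability.

For $h^{sta}$, the first two terms of $M$ have the form $f(\zeta_1,\zeta_2)-f(\zeta_2,\zeta_3)$ for a single function $f$. Their sum has mean zero by Assumption 3. The third term is linear in $\zeta_2$ with an $\mathcal H_2$-measurable coefficient, and the fourth is linear in $\zeta_3$ with an $\mathcal H_3$-measurable coefficient. Both have mean zero by Assumption 1.

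For $h^{sym}$ with $n=1$, term $j\le3$ is an odd function of $\xi_j$ alone, so it has mean zero by Assumption 4. The fourth term is again linear in $\zeta_3$ with an $\mathcal H_3$-measurable coefficient. ∎

### A.4 Proof of Lemma 3

**Part i).** Let $Q:=\sum_j|d_j|^2$. Then $Q\le3\rho^2$ and $D=3|\bar Y|^2+Q$, which gives
$$|g|+|h|\le CQ/\sqrt D.\tag{A3}$$
The right-hand side is always at most $C\rho$. If $\lambda\ge2\rho$, then $|\bar Y|\ge\lambda/2$, and it is at most $C\rho^2/\lambda$. These two bounds prove the claim.

**Part ii).** The case $\rho=0$ is trivial. Both sides are homogeneous of degree two in $(\mu,\zeta_1,\zeta_2,\zeta_3)$, so we may take $\rho=1$. They depend only on $\lambda$ and on the Gram matrix of $(u,\zeta_1,\zeta_2,\zeta_3)$, so we may take these vectors in $\mathbb R^4$. Define
$$F_1:=(1+\lambda^2)\langle S,g\rangle,\qquad F_2:=(1+\lambda^2)\big(\langle S,h\rangle-M\big).$$
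We must show that $F_1+aF_2\ge a/50-C(a)\Delta$.

*Step 1: compactification.* We claim that $F_1$ and $F_2$ extend continuously to the compact set
$$\mathcal K:=\{(\lambda,u,\zeta_1,\zeta_2,\zeta_3):\ \lambda\in[0,\infty],\ |u|=1,\ \rho=1\}.$$
For finite $\lambda$, continuity at points where a denominator vanishes follows from (A2) and (A3). For large $\lambda$, recall that $D=3\lambda^2+2\lambda\langle u,S\rangle+\sum_jq_j$ and $\bar Y=\lambda u+S/3$. Hence, $F_1\to\frac13\sum_j|d_j|^2\langle S,d_j\rangle$ uniformly as $\lambda\to\infty$. By Lemma 2i,
$$\langle S,h\rangle-M=\frac{L(S)}{3D}+\frac\lambda9\sum_iL_i(u)\,\frac{3e_i-2\lambda\langle u,S\rangle-\sum_jq_j}{D(\lambda^2+e_i)} .$$
Thus, $F_2\to\frac19L(S)-\frac29\langle u,S\rangle L(u)$ uniformly, which proves the claim. The inequalities in Steps 2 and 3 extend to $\lambda=\infty$ by continuity.

*Step 2: $F_1$ on $\{\Delta=0\}$.* On this set, the $\zeta_j$ are pairwise orthogonal. Let $\bar q$ be the average of the $q_j$, and let $\Gamma:=\sum_j(q_j-\bar q)^2$. Then $\langle S,d_j\rangle=q_j-\bar q$ and $|d_j|^2=(q_j+\bar q)/3$, so $\langle S,g\rangle=\Gamma/(3D)$. Since $0<D\le6(1+\lambda^2)$,
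$$F_1\ge\Gamma/18\quad\text{on }\{\Delta=0\}.\tag{A4}$$

*Step 3: $F_2$ on $\{\Delta=\Gamma=0\}$.* On this set, the $\zeta_j$ are orthonormal and $\langle u,\zeta_2\rangle=\langle u,\zeta_3\rangle=0$. Put $x:=\langle u,\zeta_1\rangle\in[-1,1]$. For both choices of $h$, the table gives
$$L(z)=\tfrac13\langle z,S\rangle,\qquad L_1(\mu)=\lambda x,\qquad e_1=1,\qquad L_2(\mu)=L_3(\mu)=L_4(\mu)=0 .$$
Moreover, $\langle\bar Y,S\rangle=\lambda x+1$ and $D=3\lambda^2+2\lambda x+3\le4(1+\lambda^2)$. Therefore,
$$F_2=\frac{(1+\lambda^2)(\lambda x+1)}{3D}-\frac{\lambda x}{9}=\frac{3+3\lambda^2-2\lambda^2x^2}{9D}\ge\frac1{36}.\tag{A5}$$

*Step 4: conclusion.* We use an elementary fact. Let $\Phi$ and $\Psi\ge0$ be continuous on a compact set, with $\Phi>c$ on $\{\Psi=0\}$. Then $\Phi\ge c-C'\Psi$ for some $C'\ge1$. Indeed, $\Phi$ is bounded, and $\Psi$ is bounded away from zero on the compact set $\{\Phi\le c\}$.

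Apply this fact on $\mathcal K\cap\{\Delta=0\}$, with $\Phi=F_2$ and $\Psi=\Gamma$. By (A5), $F_2\ge1/40-C'\Gamma$ there, where we take $C'$ valid for both choices of $h$. Let $a_1:=1/(18C')$. For $a\le a_1$, (A4) then gives $F_1+aF_2\ge a/40$ on $\{\Delta=0\}$. A second application on $\mathcal K$, with $\Phi=F_1+aF_2$ and $\Psi=\Delta$, gives $F_1+aF_2\ge a/50-C(a)\Delta$. ∎

### A.5 Proof of Lemma 4

Let $B:=\langle\mu,\bar Y\rangle$ and $b_j:=\langle\mu,\zeta_j\rangle$, and let $\bar b$ be the average of the $b_j$. Then
$$B=\lambda^2+\bar b,\qquad\langle Y_i,Y_j\rangle=\lambda^2+b_i+b_j+\langle\zeta_i,\zeta_j\rangle.\tag{A6}$$
By the definition of $\hat c$, every $c\in[0,1-\varepsilon]\cup\{1\}$ satisfies
$$|\hat c\bar Y-\mu|^2-|c\bar Y-\mu|^2\le2(\hat c-c)(U-B).\tag{A7}$$

**Part i).** With $c=1$, the right-hand side of (A7) is at most $2(B-U)_+\mathbb 1\{\hat c<1\}$.

We first bound $B-U$. Let $b_{\rm med}$ be the median of $b_1,b_2,b_3$. Use (A6) with the two largest $b_j$, and note that $\bar b\le\max_jb_j$. This gives $B-U\le|b_{\rm med}|+\sqrt\Delta$. There are two indices $i<j$ with $|b_i|,|b_j|\ge|b_{\rm med}|$, and for them
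$$b_{\rm med}^2\le\lambda^2|\zeta_i|\,|\langle u,\zeta_j\rangle|\le\lambda^2\sqrt\Delta .$$
Since $\Delta\le6\rho^4$, we conclude that $B-U\le C(\lambda+\rho)\Delta^{1/4}$.

Now suppose that $\hat c<1$, so that $\hat c\le1-\varepsilon$. Comparing the criterion at $\hat c$ and at $1$ yields $2U\le(1+\hat c)|\bar Y|^2$. Hence, $|\bar Y|^2-U\ge\varepsilon|\bar Y|^2/2$. On the other hand, $U$ is at least the average of the three inner products, which equals $|\bar Y|^2-\frac16\sum_j|d_j|^2\ge|\bar Y|^2-\rho^2/2$.

It follows that $|\bar Y|\le\rho/\sqrt\varepsilon$. Therefore, $\lambda\le2\rho/\sqrt\varepsilon$ and $\rho^2\le5k/\varepsilon$. Using $\Delta=\rho^4\tilde\Delta/k$, we obtain
$$(B-U)_+\mathbb 1\{\hat c<1\}\le C\varepsilon^{-3/2}k^{3/4}\tilde\Delta^{1/4}.$$
Hölder's inequality and Lemma 1ii complete the proof of part i).

**Part ii).** We may assume that $w>0$. Let $c^\star:=\lambda^2/(\lambda^2+w)$, so that $\mathrm{MSE}(c^\star\bar Y)=c^\star w$.

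If $c^\star>1-\varepsilon$, then $w\le c^\star w+\varepsilon w$. The claim follows from part i), because $\kappa\le9w$ and $\varepsilon^{-3/2}r^{-1/4}\le\varepsilon$.

If $c^\star\le1-\varepsilon$, then $\lambda^2\le w/\varepsilon$. By (A6), $|U-B|\le\sum_j|b_j|+\sum_{i<j}|\langle\zeta_i,\zeta_j\rangle|$. Applying (A7) with $c=c^\star$, followed by Lemma 1iii, gives
$$\mathrm{MSE}(\hat c\bar Y)-c^\star w\le2\,\mathbb E|U-B|\le Cw(\varepsilon r)^{-1/2}\le C\varepsilon w.\qquad∎$$

## B Proofs of Theorems

### B.1 Proof of Theorem 1

Suppose that a prior weight is placed on $X_1$ instead of on $\mu$. In the Gaussian model, the posterior mean of $\mu$ is then exactly $\bar X$. The resulting joint law violates only the requirement that $\xi_1$ have mean zero. We pass this violation from each volatility level to the next smaller one until it becomes negligible.

In this proof, $C$ and the constants in $O(\cdot)$ depend only on $N$.

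*Step 1: splitting the first shock.* Let $\alpha,\beta\in(0,1]$, to be chosen below. Put $\sigma_j:=e^{-\alpha j}$ and $\varphi_j:=\varphi_{\sigma_j}$. Let $\pi$ be the probability density proportional to $e^{-\beta|x|}$ on $\mathbb R^N$. For fixed $\mu$, define
$$p_j(y):=\varphi_j(y)\,\frac{\pi(\mu+y)}{\pi(\mu)},\qquad\text{so that}\qquad e^{-\beta|y|}\le\frac{p_j(y)}{\varphi_j(y)}\le e^{\beta|y|}.$$
For a function $f$, let $m_j(f):=\sigma_j^{-2}\int yf(y)\,dy$. Set $b_j:=m_j(p_j)$, $B_j:=b_0+\dots+b_j$, and $B_{-1}:=0$. Since $\int y\varphi_j=0$ and $\sigma_j\le1$,
$$|b_j|\le\sigma_j^{-2}\int\beta|y|^2e^{\beta|y|}\varphi_j(y)\,dy\le C\beta .$$

For $b\in\mathbb R^N$, define
$$\psi_j^b(y):=c_N^{-1}\langle b,y\rangle\,\mathbb 1\{|y|\le\sigma_j\}\,\varphi_j(y),$$
where $c_N:=\mathbb E[Z_1^2\mathbb 1\{|Z|\le1\}]$ for $Z\sim\mathcal N(0,I_N)$. Then $m_j(\psi_j^b)=b$ and $|\psi_j^b|\le C\sigma_j|b|\,p_j$.

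Fix $J\ge1$ and set
$$p_j^+:=\tfrac12p_j+\psi_j^{B_j-b_j/2},\qquad p_j^-:=p_j-p_j^+,\qquad p_J^*:=p_J^+-\psi_J^{B_J}.$$
By construction,
$$m_j(p_j^+)=B_j,\qquad m_j(p_j^-)=-B_{j-1},\qquad m_J(p_J^*)=0.\tag{A8}$$
Because $(j+1)\sigma_j\le1/\alpha$, each of these functions equals $\frac12p_j\,(1+O(\beta/\alpha))$, uniformly in $y$, $\mu$, $j$, and $J$.

*Step 2: members of $\mathcal P(\eta)$.* Let $\mathbb Q_j[f]$ be the measure on $(\mathbb R^N)^T$ with density $\sigma_j^{-2}f(y_1)\prod_{t\ge2}\varphi_j(y_t)$. Consider the $J+2$ measures
$$\mathbb Q_0[p_0^-],\qquad\mathbb Q_{j-1}[p_{j-1}^+]+\mathbb Q_j[p_j^-]\quad(j=1,\dots,J),\qquad\mathbb Q_J[p_J^*].\tag{A9}$$
By (A8), $y_1$ integrates to zero under each of them. Given the past, each later coordinate follows a mixture of at most two centered Gaussian laws. Moreover,
$$\left|\log\frac{\varphi_{j-1}(y)}{\varphi_j(y)}\right|\le N\alpha+\alpha\frac{|y|^2}{\sigma_j^2},\qquad\beta|y|\le\beta\Big(1+\frac{|y|^2}{\sigma_j^2}\Big),\qquad\int p_j=1+O(\beta).$$
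Condition (3) is preserved under mixtures. We can therefore choose $\alpha$ small and then $\beta$ small, depending only on $(N,\eta)$, so that two properties hold:

- $p_j^\pm\ge p_j/4$ for all $j$, and $p_J^*\ge p_J/4$.
- After normalization, each measure in (A9) is the law of the noise of a member of $\mathcal P(\eta)$, with $\sigma$ equal to $\sigma_0$, $\sigma_j$, and $\sigma_J$, respectively.

*Step 3: summation.* Write $x_t=\mu+y_t$ and $H(x):=\hat\mu(x)-\bar x$. The difference in losses is
$$\ell:=|\hat\mu(x)-\mu|^2-|\bar x-\mu|^2=|H|^2+2\langle H,\bar x-\mu\rangle .$$
By hypothesis, $\ell$ has a nonpositive integral under each measure in (A9). Together with $p_j\le4p_j^-$, this shows that $\int|H|^2\,d\mathbb Q_j[p_j]$ is finite and bounded in $\mu$.

The measures in (A9) sum to $\sum_{j=0}^J\mathbb Q_j[p_j]-\mathbb Q_J[\psi_J^{B_J}]$. Hence, for every $\mu$,
$$\sum_{j=0}^J\int\ell\,d\mathbb Q_j[p_j]\le\gamma_J\int|\ell|\,d\mathbb Q_J[p_J],\qquad\gamma_J:=C(J+1)\sigma_J.\tag{A10}$$

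Multiply (A10) by $\pi(\mu)$ and integrate over $\mu$. In the variables $(\mu,x)$, the measure $\pi(\mu)\,d\mu\,d\mathbb Q_j[p_j]$ becomes
$$d\nu_j=\sigma_j^{-2}\,\pi(x_1)\prod_{t=1}^T\varphi_j(x_t-\mu)\,d\mu\,dx .$$
This measure has total mass $\sigma_j^{-2}$, and under it the conditional law of $\mu$ given $x$ is $\mathcal N(\bar x,\sigma_j^2I_N/T)$. Therefore,
$$\int\ell\,d\nu_j=I_j:=\int|H|^2\,d\nu_j<\infty,\qquad\int|\bar x-\mu|^2\,d\nu_j=\frac NT .$$

Note that $\gamma_J\to0$ as $J\to\infty$. Once $\gamma_J\le1/2$, (A10) and the Cauchy-Schwarz inequality give
$$I_0+I_J\le\gamma_J\Big(I_J+2\sqrt{I_JN/T}\Big)\le I_J+2\gamma_J^2N/T .$$
Since $I_0$ does not depend on $J$, letting $J\to\infty$ yields $I_0=0$. The measure $\nu_0$ has a positive density, so $H=0$ almost everywhere. Finally, every law in $\mathcal P(\eta)$ has a density, so $\hat\mu$ and $\bar X$ have the same MSE throughout $\mathcal P(\eta)$. ∎

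### B.2 Proof of Theorem 2

Let $\delta:=\bar Y-a^2(g+ah)$, with $a\le a_1$. Since $\bar Y-\mu=S/3$,
$$\mathrm{MSE}(\delta)-w=-\tfrac23a^2\,\mathbb E\langle S,g+ah\rangle+a^4\,\mathbb E|g+ah|^2 .$$
In both parts of the theorem, $\mathbb EM=0$ by Lemma 2ii. Lemma 3 and Lemma 1ii then give, for an absolute constant $C_0$,
$$\mathrm{MSE}(\delta)-w\le-\tfrac23a^2\Big(\frac a{50}-\frac{18C(a)}r\Big)\kappa+C_0a^4\kappa .$$
Take $a_0:=\min\{a_1,1/(300C_0)\}$ and $r_0(a):=1800\,C(a)/a$. Then
$$\mathrm{MSE}(\delta)\le w-a^3\kappa/300.\tag{A11}$$

Any $\delta$ considered here is $\mathcal F_{3n}$-measurable, so $\delta-\mu$ is orthogonal to the later shocks. By (2),
$$\mathrm{MSE}(\hat\mu)=\theta^2\,\mathrm{MSE}(\delta)+\frac1{T^2}\sum_{t>3n}\mathbb E|\xi_t|^2=v+\theta^2\big(\mathrm{MSE}(\delta)-w\big).\tag{A12}$$

**Part i).** Here, $\theta\ge3/5$ and $\tau\ge\mathbb Eq_1=3v/\theta\ge3v$. By Lemma 1i,
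$$\theta^2\kappa\ge\frac9{25}\cdot\frac{9v^2}{\lambda^2+3v}\ge\frac{v^2}{\lambda^2+v}.\tag{A13}$$
Combining (A11)–(A13) proves the claim.

**Part ii).** Here, $\theta=3/T$ and $\tau\ge\tau_1$, so $\kappa\ge\tau_1^2/(\lambda^2+\tau_1)$. The claim follows from (A11) and (A12). ∎

### B.3 Proof of Theorem 3

By convexity,
$$\mathrm{MSE}(\delta^{ora})\le(1-\varepsilon)\,\mathrm{MSE}(\hat c\bar Y)+\varepsilon\,\mathrm{MSE}(\delta^{sta}).\tag{A14}$$

**Part i).** Take $C_1\ge1$. Lemma 3i and Lemma 1i give $\mathrm{MSE}(\delta^{sta})\le Cw$, without using stationarity. By (A14) and Lemma 4ii,
$$\mathrm{MSE}(\delta^{ora})\le\frac{\lambda^2w}{\lambda^2+w}+C\varepsilon w .$$
Since $\theta\le1$ and $\theta^2w=v-v_0\le v$,
$$\theta^2\,\frac{\lambda^2w}{\lambda^2+w}\le\frac{\lambda^2\theta^2w}{\lambda^2+\theta^2w}\le\frac{\lambda^2v}{\lambda^2+v}.$$
The first equality in (A12) completes the proof of part i).

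**Part ii).** Under Assumption 3, all shocks have the same second moment. At most two observations lie outside the blocks, so $v_0\le2v/T$. Take $C_1\ge r_0(a_0)$. By (A14), Lemma 4i, and (A11),
$$\mathrm{MSE}(\delta^{ora})-w\le\Big(C\varepsilon^{-3/2}r^{-1/4}-\frac{\varepsilon a_0^3}{300}\Big)\kappa\le\varepsilon\Big(CC_1^{-1/4}-\frac{a_0^3}{300}\Big)\kappa .$$
For $C_1$ large enough, this is at most $-\varepsilon a_0^3\kappa/600$. We conclude with (A12) and (A13). ∎

### B.4 Proof of Proposition 1

Let $(W_t)_{t\in\mathbb Z}$ be i.i.d. and uniform on $\{-1,1\}^N$, with its natural filtration. Set $\xi_t:=\sigma_tW_t$, where $\sigma_t=1$ if $W_{t-1,1}=1$ and $\sigma_t=2$ otherwise. This process is bounded, stationary, and conditionally symmetric, and $\Sigma_t=\sigma_t^2I_N$.

Let $u$ be the first coordinate vector, $\mu=\lambda u$, and $Z:=\sum_t\xi_t$. As $\lambda\to\infty$, both estimators equal $\bar X-b\hat vu/\lambda+O(\lambda^{-2})$, uniformly over samples. Here, $b=1$ for St-MSh and $b=(N-2)/N$ for James-Stein. Their excess MSE over $\bar X$ is therefore
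$$-\frac{2b}{\lambda T}\,\mathbb E[\hat v\langle u,Z\rangle]+O(\lambda^{-2}),\qquad\text{where}\quad\hat v=\frac{\sum_t|\xi_t|^2-|Z|^2/T}{T(T-1)} .$$

By conditional symmetry, a third moment of the shocks vanishes unless its largest time index appears exactly twice. Put
$$A:=\sum_{s<t}\mathbb E[\langle u,\xi_s\rangle\sigma_t^2]=-\tfrac94(T-1),$$
where only the terms with $t=s+1$ contribute. Then
$$\mathbb E\Big[\langle u,Z\rangle\sum_t|\xi_t|^2\Big]=NA,\qquad\mathbb E\big[\langle u,Z\rangle|Z|^2\big]=(N+2)A .$$
The excess MSE is thus
$$\frac{9b\,(NT-N-2)}{2T^3\lambda}+O(\lambda^{-2}).$$
Since $NT-N-2\ge1$ when $N\ge3$ and $T\ge2$, it is positive for large $\lambda$. ∎
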